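\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hu}{\mathbb{H}}
\newcommand{\hs}{\hat\sigma}
\allowdisplaybreaks

\begin{document}

\title{The Value of High-Frequency Volatility for Detecting\\ Explosiveness in Asset Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the asymptotic power envelope for detecting a recently started explosive regime from high-frequency prices. Log volatility is a stationary Gaussian process with an unknown, possibly rough, multifactor kernel, and may be correlated with price shocks. The whole sample reduces in total variation to one Gaussian observation, whose precision we compute. Under leverage this precision exceeds that of weighted least squares with \emph{known} volatility, by a factor of up to $1/(1-\rho^2)$ in a one-factor model. It also has a phase transition in the sampling interval $h$. For fractional Ornstein--Uhlenbeck log volatility with Hurst index $\Hu\leqslant1/2$ and a regime of age $d$, the full gain is available if and only if $hd^{1-2\Hu}\to0$, and we give the exact loss otherwise. A single real-time test attains the envelope on both sides of this threshold and at the threshold itself, without knowing any parameter. Each of its two directional versions has correct finite-sample level for every price process with stationary returns.
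\end{abstract}

\noindent Keywords: Asset price bubbles; Leverage effect; Rough volatility; Power envelope.

\section{Introduction}

Since Phillips, Wu and Yu (2011), the standard way to look for a bubble has been to test a unit root in log prices against an explosive alternative. Later work treats multiple episodes (Phillips, Shi and Yu, 2015), episodes at the end of the sample (Astill et al., 2017), and time-varying or stochastic volatility (Harvey, Leybourne and Zu, 2019; Sarkar and Wells, 2026).

Boswijk, Yu and Zu (2024), henceforth BYZ, bring high-frequency data to the problem. They divide each low-frequency return by its realized volatility and apply a recursive Dickey--Fuller test to the cumulated ratios. Their theory takes volatility to be independent of price shocks and leaves the leverage effect open. Their paper also raises a more basic question: how much can high-frequency volatility reveal about explosiveness, and how finely must prices be sampled to obtain all of it?

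Two familiar principles suggest an answer. The first is that volatility helps through weighting, so that the benchmark is weighted least squares with known volatility. The second is that drift is learned from the span of the data and not from their frequency (Merton, 1980; Shiller and Perron, 1985), so that finer sampling adds nothing once the weights are consistently estimated. We show that both principles fail under leverage, and we find what replaces them.

Suppose that an explosive regime began $d$ time units before the end of a much longer sample, observed at intervals $h\to0$. We prove that the information about the resulting drift, per unit of time, is
\begin{equation}\label{info}
\I=\int_{\R}\frac{f(\omega)}{1-c(\omega)}\,\dd\omega
+(E\sigma_t^{-1})^2\left\{1+\frac{\rho^2}{1-\rho^2}\,\G(\delta)\right\}.
\end{equation}
Here $f$ is the spectral density of $1/\sigma_t$, $c(\omega)$ is the squared coherence between price shocks and log volatility, and $\rho^2=c(0)$. The number $\delta$ measures the coarseness of sampling, and $\G$ falls from one to zero as $\delta$ grows. Without leverage, (\ref{info}) is the weighted least squares value $E\sigma_t^{-2}$. With leverage it is strictly larger.

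The source of the gain is simple. Under negative leverage, a rally caused by a run of good shocks comes with falling volatility, while a rally caused by drift does not. The volatility path therefore reveals part of the noise in the return, which can be subtracted. In the fractional Ornstein--Uhlenbeck model, however, slow movements in the shocks leave only a faint trace in volatility. Whether that trace rises above the error in realized volatility depends on $h$, and this produces the phase transition.

We also construct a test that attains the bound. It regresses the latest window's return on functionals of the high-frequency path that a constant drift would leave unchanged. The coefficients and the critical value are learned from earlier windows. No volatility model is fitted, and $h$ may tend to zero arbitrarily slowly.

The paper is related to three strands of literature. First, Hansen (1995) and Elliott and Jansson (2003) show that stationary covariates raise the power of unit root tests, and Astill et al.\ (2023) apply this to bubbles. A factor of the form $1/(1-\rho^2)$ is familiar from that work, where the covariates are additional observed series. Here only the price is observed, and we bound what can be gained from \emph{all} functionals of it. Second, efficiency gains in unit root testing are known for GARCH errors (Seo, 1999), non-Gaussian errors (Jansson, 2008) and deterministic volatility (Boswijk and Zu, 2018). To our knowledge, neither (\ref{info}) nor its dependence on the sampling frequency has appeared before. Third, our methods have several sources. We represent a score by Malliavin calculus, as in Gobet (2001), and calibrate on earlier windows, as in Andrews (2003). The test uses the forecaster of Vovk (2001) and Azoury and Warmuth (2001), and the threshold recursion of Gibbs and Cand\`es (2021) and Angelopoulos, Cand\`es and Tibshirani (2023). Averaging over starting dates is a standard device in the prediction of stationary sequences (Algoet, 1992).

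Section 2 sets out the model and the Gaussian reduction. Section 3 gives the power envelope and the sampling threshold. Section 4 constructs the test, and Section 5 concludes. Lemmas and proofs are in the Appendix.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\dd t)$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The standard normal distribution function is $\Phi$, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\N$ is a standard normal variable independent of everything else. We put $\varphi=\mathbf 1_{(0,1]}$ and, for any function $\psi$, $\psi^d(t)=d^{-1/2}\psi(t/d)$.

\section{The Model, Sampling Scheme, and Information}

\subsection{The Model with Leverage}

Let $B$ be a $q$-dimensional standard Brownian motion on $\R$, and let $W=\iota^\top B$ for a unit vector $\iota$. We place the possible onset of explosiveness at time zero. On $[-n,d]$ the log price satisfies
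\begin{equation}\label{model}
\dd y_t=\kappa\mathbf 1\{t>0\}\,y_t\,\dd t+\sigma_t\,\dd W_t,\qquad
\log\sigma_t=m+X_t,\qquad X_t=\int_{-\infty}^tK(t-s)^\top\dd B_s,
\end{equation}
with $y_{-n}$ a fixed constant. The price equation is that of BYZ without jumps. We write $P_\kappa$ and $E_\kappa$ for probability and expectation. Prices are observed at $t_j=jh\in[-n,d]$, and $r_j$ is the return over $I_j=(t_{j-1},t_j]$. The kernel $K$ vanishes on $(-\infty,0]$, and $\widehat K(\omega)=\int K(t)e^{-i\omega t}\dd t$. The parameters $m$, $\iota$ and $K$ are fixed and unknown.

\begin{description}
\item[A1] $K$ is integrable and continuously differentiable on $(0,\infty)$, with $\int_1^\infty|\dot K|<\infty$. For some $\gamma\in(0,1/2)$, $|K(t)|+t|\dot K(t)|\leqslant Ct^{\gamma-1/2}$ on $(0,1]$. The last coordinate of $K$ is zero, and $\iota_q\neq0$.
\item[A2] $\widehat K(\omega)/(i\omega)^\beta\to g$ as $\omega\to0$, for some $\beta\in[0,1/2)$ and $g\in\R^q\setminus\{0\}$.
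\end{description}
The last part of A1 says that some component of the price shock does not enter volatility. Define
\[
c(\omega)=\frac{|\iota^\top\widehat K(\omega)|^2}{|\widehat K(\omega)|^2},\qquad
\iota_0=\frac g{|g|},\qquad \rho=\iota^\top\iota_0,\qquad \bar\rho^2=1-\rho^2 .
\]
Since $K$ is supported on a half-line, $\widehat K\neq0$ almost everywhere. We have $c(\omega)\leqslant1-\iota_q^2<1$, and $c(\omega)\to\rho^2$ as $\omega\to0$. Thus $\rho$ is the long-run leverage correlation.

\begin{description}
\item[A3] As $n\to\infty$, we have $h\to0$, $d\to\infty$, $d\leqslant n^{1-\epsilon}$ for some $\epsilon>0$, and
\[
\frac{h\,d^{2\beta}}{2|g|^2\bar\rho^2}\to\delta\in[0,\infty].
\]
\end{description}
Put $k=\lceil\log(1/h)\rceil+1$ and $\Delta=kh$, and call the intervals $(i\Delta,(i+1)\Delta]$ \emph{blocks}. To avoid rounding, $n$ and $d$ are taken to be multiples of $\Delta$.

\subsection{Reduction to One Gaussian Observation}

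Let $\mu=E\sigma_t^{-1}$ and $a_t=\sigma_t^{-1}-\mu$. Normalize the spectral density $f$ by $Ea_0a_t=\int e^{i\omega t}f(\omega)\dd\omega$. Let $\partial^\beta$ be the fractional derivative with Fourier multiplier $(i\omega)^\beta$. It is causal: $\partial^\beta b(t)$ depends only on $b$ up to time $t$. For $0<\delta<\infty$ define
\begin{equation}\label{gain}
\G(\delta)=\inf_{b\in C_c^\infty(\R)}\int_{-\infty}^1\left\{(\varphi-b)^2+\delta^{-1}(\partial^\beta b)^2\right\}\dd t ,
\end{equation}
and set $\G(0)=1$ and $\G(\infty)=0$. This function depends on the model only through $\beta$. By Lemma \ref{ldual}, it is continuous and strictly decreasing on $[0,\infty]$. All terms of (\ref{info}) are now defined.

We split the sample in two. Let
\[
U=(y_d-y_0)/\sqrt d ,
\]
and let $R$ consist of all prices up to time zero together with the demeaned returns in the window $(0,d]$. The pair $(U,R)$ is equivalent to the sample. Adding a constant drift in the window changes $U$ but not $R$.

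\begin{theorem}\label{t1}
Suppose that A1--A3 hold, and let $Z_n=\sqrt\I\,(U-E_0[U\mid R])$ with $\I$ given by (\ref{info}). For every sequence $0\leqslant\kappa_n=O((nd)^{-1/2})$, the total variation distance between the $P_{\kappa_n}$-law of $(Z_n,R)$ and the $P_0$-law of
\[
\big(\N+\kappa_ny_0\sqrt{d\,\I},\ R\big)
\]
tends to zero.
\end{theorem}

\begin{remark}
Nothing has been discarded in passing to $(Z_n,R)$. The theorem therefore limits every procedure based on these prices, whatever volatility estimator or filter it uses, and even if it knows $(m,\iota,K)$.
\end{remark}

\begin{remark}
The order $(nd)^{-1/2}$ is the critical one, because $y_0$ is of order $\sqrt n$. For a mildly explosive root $\kappa\asymp n^{-\varpi}$ with $1/2<\varpi<1$, the critical age is $d\asymp n^{2\varpi-1}$, which satisfies the conditions on $d$ in A3.
\end{remark}

\section{Testing Explosiveness}

\subsection{The Power Envelope}

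We test $\mathcal H_0:\kappa=0$ against $\mathcal H_1:\kappa>0$. A test $\tau_n$ is a function of the sample with values in $[0,1]$, read as a rejection probability. The price $y_0$ has the same law under both hypotheses and is known when the window opens, so we control false alarms given $y_0$. We say that $\tau_n$ has \emph{asymptotic conditional level} $\alpha$ if $E_0(E_0[\tau_n\mid y_0]-\alpha)^+\to0$.

\begin{theorem}\label{t2}
Suppose that A1--A3 hold and $0<\kappa_n=O((nd)^{-1/2})$. Every sequence of tests of asymptotic conditional level $\alpha$ satisfies
\begin{equation}\label{env}
E_{\kappa_n}\tau_n\leqslant E\,\Phi\big(\kappa_n|y_0|\sqrt{d\,\I}-z_\alpha\big)+o(1).
\end{equation}
\end{theorem}

Theorem \ref{t3} below shows that the bound is attained. Since $\int f=\Var(\sigma_t^{-1})$, we have $\I\geqslant E\sigma_t^{-2}$. The bound remains valid if independent jumps or noise are added to the prices, because a randomized test could add them itself.

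\subsection{Rough Volatility}

Consider the stationary fractional Ornstein--Uhlenbeck model of Wang, Xiao and Yu (2023),
\begin{equation}\label{fou}
\dd X_t=-\mathsf aX_t\,\dd t+\mathsf s\,\dd B^{\Hu}_t,\qquad \mathsf a,\mathsf s>0,\quad 0<\Hu\leqslant1/2 .
\end{equation}
Let $B^\Hu$ be the Mandelbrot--van Ness integral of a Brownian motion that has correlation $\rho\in(-1,1)$ with $W$. The kernel is a multiple of $t^{\Hu-1/2}-\mathsf a\int_0^te^{-\mathsf a(t-s)}s^{\Hu-1/2}\dd s$. It and its derivative are $O(t^{\Hu-3/2})$ at infinity, and decay exponentially if $\Hu=1/2$. Its transform is a multiple of $(i\omega)^{1/2-\Hu}/(\mathsf a+i\omega)$. Hence A1 and A2 hold with any $\gamma<\Hu$, and
\[
\beta=\tfrac12-\Hu,\qquad |g|^2=\mathsf s^2\,\Gamma(2\Hu+1)\sin(\pi\Hu)/\mathsf a^2,\qquad c(\omega)\equiv\rho^2 .
\]
Substitution in (\ref{info}) gives the following.

\begin{corollary}
In model (\ref{fou}), under A3,
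\[
\I=E\sigma_t^{-2}+\frac{\rho^2}{1-\rho^2}\Big\{\Var(\sigma_t^{-1})+\G(\delta)\,(E\sigma_t^{-1})^2\Big\}.
\]
If $\rho\neq0$, the largest value $E\sigma_t^{-2}/(1-\rho^2)$ is reached if and only if $hd^{1-2\Hu}\to0$. The last term is lost entirely if and only if $hd^{1-2\Hu}\to\infty$.
\end{corollary}

For $\Hu=1/2$, any $h\to0$ gives the full gain. For $\Hu<1/2$, the number of observations per unit of time must grow faster than $d^{1-2\Hu}$. Table \ref{tab} compares the bound with the efficacies (squared mean shift over variance) of three weighted sums of the window's returns.

\begin{table}[h]
\centering
\caption{Information in model (\ref{fou}), evaluated at $\Var(\log\sigma_t)=1/4$ and $\rho=-0.7$}\label{tab}
\begin{tabular}{llc}
\toprule
Statistic & Formula & Relative value\\
\midrule
Unweighted returns & $1/E\sigma_t^2$ & 1.00\\
Returns divided by $\sigma_t$ & $(E\sigma_t^{-1})^2$ & 2.12\\
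Returns divided by $\sigma_t^2$ & $E\sigma_t^{-2}$ & 2.72\\
Optimal, $hd^{1-2\Hu}\to\infty$ & $E\sigma_t^{-2}+\rho^2\Var(\sigma_t^{-1})/(1-\rho^2)$ & 3.30\\
Optimal, $hd^{1-2\Hu}\to0$ & $E\sigma_t^{-2}/(1-\rho^2)$ & 5.33\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The threshold can lie among the frequencies used in practice. Take the third rough volatility calibration in BYZ ($\mathsf a=2.92$, $\mathsf s=0.525$, $\Hu=0.23$, time in years), with $\rho=-0.7$ and $d=2$. The ratio in A3 is about $0.3$ for daily prices and $0.004$ for five-minute prices. In general the threshold is governed by the low-frequency exponent $\beta$, and not by the roughness of the paths. Model (\ref{fou}) ties the two together.
\end{remark}

\begin{remark}
As in BYZ, the law of volatility does not depend on $\kappa$. The gain rests on this. If the explosive drift fed into volatility exactly as a price shock does, the two kinds of rally would look alike, and weighting would be the only use of volatility.
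\end{remark}

\section{Real-time Monitoring}

The test has three steps. In the first step we build regressors for the window $(0,d]$. For $t$ in a block $J$, let $\hs_t^2$ be $1/h$ times the sample variance, with divisor $k-1$, of the $k$ returns in $J$. Let $x_t$ be the step process whose increment at $t_j$ is
\[
\big(r_j-\bar r\,\mathbf 1\{0<t_j\leqslant d\}\big)\big/\hs_{t_j-\Delta},
\]
where $\bar r=hU/\sqrt d$ is the mean return in the window. Thus $x$ is a high-frequency pseudo-price, devolatized with the estimate from the preceding block.

Let $\psi_1,\psi_2,\ldots$ list the dyadic hat functions $(1-|2^it-j|)^+$, $i\geqslant0$, $j\in\mathbb Z$, that vanish on $[1,\infty)$. Let $\ell_1,\ell_2,\ldots$ list the rationals. Order the lists so that $\psi_i$ is supported in $[-i,1]$ and $|\ell_i|\leqslant i$. With $M=\lfloor\log n\rfloor$, the vector $F$ contains the constant $1$ and, for each $i\leqslant M$:
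\begin{itemize}
\item the integrals $\int\psi_i^d\,\dd x$ and $\int\psi_i^d(t)\log\hs_t\,\dd t$;
\item $d^{-1/2}$ times the integrals over $\{t:t,\,t+\ell_i\in(0,d]\}$ of
\[
\hs_t^{-1},\quad \log\hs_{t+\ell_i},\quad x_{t+\ell_i}-x_t,\quad
\hs_t^{-1}\log\hs_{t+\ell_i},\quad \hs_t^{-1}(x_{t+\ell_i}-x_t).
\]
\end{itemize}
Undefined entries are set to zero. Note that $F$ is a function of $R$. Translating the construction in time gives a pair $(U,F)$ for each of the last $N=\lfloor n/d\rfloor-M$ consecutive windows of length $d$.

In the second step we compute residuals. Given a run of consecutive pairs $(U_1,F_1),(U_2,F_2),\ldots$, put
\[
V_i=U_i-F_i^\top\Big(d^{-2}\mathrm{Id}+\sum_{l\leqslant i}F_lF_l^\top\Big)^{-1}\sum_{l<i}F_lU_l .
\]
In the third step we raise alarms $A_i$ and update the critical value:
\[
A_i=\mathbf 1\{\Phi(V_i)>\cv_i\},\qquad \cv_{i+1}=\cv_i+N^{-1/2}(A_i-\alpha),\qquad \cv_1=1+N^{-1/2}.
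\]

For each $j=1,\ldots,N$, run this procedure on the last $j$ windows. Let $\tau^+$ be the fraction of the $N$ runs that raise an alarm in the current window $(0,d]$. Define $\tau^-$ in the same way, with $\Phi(-V_i)$ in place of $\Phi(V_i)$. In (\ref{model}) the explosive drift has the sign of the log price, so the test is $\hat\tau=\tau^+$ if $y_0\geqslant0$ and $\hat\tau=\tau^-$ otherwise.

\begin{theorem}\label{t3}
(i) For every $n$, $d$ and $h$ with $N\geqslant1$, and every price process with strictly stationary returns, $E\tau^+\leqslant\alpha$ and $E\tau^-\leqslant\alpha$.

(ii) Under A1--A3, $E_0|\hat\tau-\mathbf 1\{\operatorname{sgn}(y_0)Z_n>z_\alpha\}|\to0$. The test $\hat\tau$ has asymptotic conditional level $\alpha$ and attains equality in (\ref{env}), for every $(m,\iota,K)$, every $\delta\in[0,\infty]$ and every sequence $0<\kappa_n=O((nd)^{-1/2})$.
\end{theorem}

\begin{remark}
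Part (i) allows a risk premium, jumps, microstructure noise and any form of leverage, provided that returns are stationary. It needs no moment or mixing condition. It does not cover a structural break in volatility. The nonrandomized test that rejects when $\hat\tau>1/2$ also satisfies part (ii).
\end{remark}

\section{Conclusion}

Formula (\ref{info}) gives the exact first-order value of high-frequency prices for detecting a new explosive regime under stationary log-Gaussian volatility. Leverage adds information beyond optimal weighting. The amount added can depend on the sampling frequency, through a sharp threshold, and one feasible test recovers all of it. The optimality statement concerns a window whose length matches the age of the regime. We have not proved efficiency under jumps or long memory ($\Hu>1/2$), or for regimes that occupy a fixed fraction of the sample, and we have not studied finite-sample power.

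\section*{Appendix A: Lemmas}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Lemma \ref{lscore} shows that the Fisher information for a shift in $U$ is asymptotically at most $\I$. Lemma \ref{lreg} shows that regression on $F$ brings the variance of $U$ down to $1/\I$. Lemma \ref{lstein} shows that this near equality in the Cram\'er--Rao bound forces conditional normality.

Throughout this appendix A1--A3 hold, $\kappa=0$, $n$ is large, and $C$ is a generic constant. We write $\J=\int f/(1-c)$ and $w_j=W_{t_j}-W_{t_{j-1}}$. For a block $J$, $t_J$ is its left endpoint, $r_J$ and $w_J$ are the vectors of its $k$ increments, and a superscript $\circ$ denotes subtraction of the block mean.

By A1, $\|K(\cdot+t)-K\|\leqslant C|t|^\gamma$. Hence $\sigma^{\pm1}$ have suprema over unit intervals with all moments, and $\|\sigma_t^{\pm1}-\sigma_s^{\pm1}\|_p\leqslant C|t-s|^\gamma$. The autocovariances $\Gamma_X$ of $X$ and $\Gamma_a=\mu^2(e^{\Gamma_X}-1)$ of $a$ are bounded and integrable. By A1 and A2, $|\widehat K(\omega)|\leqslant C|\omega|^\beta$.

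Let $D$ be the Malliavin derivative with respect to $B$, and $\dv$ its adjoint. We use the standard relations (Nualart, 2006, Sections 1.2 and 1.3)
\begin{equation}\label{mall}
E\langle DG,u\rangle=E[G\dv u],\qquad \Var G\leqslant E\|DG\|^2,\qquad E(\dv u)^2\leqslant E\|u\|^2+E\|Du\|^2 .
\end{equation}
Since $r_j=\int_{I_j}\sigma\,\dd W$,
\begin{equation}\label{Dr}
D_sr_j=\iota\,\sigma_s\mathbf 1_{I_j}(s)+\int_{I_j}\sigma_tK(t-s)\,\dd W_t .
\end{equation}

\begin{lemma}\label{ldual}
Let $\partial_*^\beta$ be the adjoint of $\partial^\beta$. For $0\leqslant\delta<\infty$,
\[
\G(\delta)=\sup_{\psi\in\operatorname{span}\{\psi_i\}}\big\{2\langle\partial_*^\beta\psi,\varphi\rangle-\|\partial_*^\beta\psi\|^2-\delta\|\psi\|^2\big\}.
\]
The function $\G$ is continuous and strictly decreasing on $[0,\infty]$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of functions in the $L^2$ Sobolev space of order $\beta$ that vanish on $(1,\infty)$. By causality of $\partial^\beta$, the adjoint maps $\mathcal S$ into $L^2(-\infty,1]$. The hats span a dense subspace of $\mathcal S$: shift to the left, mollify, cut off and interpolate. So the supremum may be taken over $\mathcal S$.

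For $\delta>0$, $\G(\delta)$ is the squared distance in $L^2(-\infty,1]^2$ from $(\varphi,0)$ to the subspace $\{(b,\delta^{-1/2}\partial^\beta b)\}$. Extending by zero and taking Fourier transforms shows that the orthogonal complement is $\{(\partial^\beta_*\psi,-\delta^{1/2}\psi):\psi\in\mathcal S\}$. The squared distance from a point $v$ to a subspace is the supremum of $2\langle v,z\rangle-\|z\|^2$ over $z$ in the complement. This proves the formula for $\delta>0$.

For $\delta=0$ the expression equals $1-\|\varphi-\partial_*^\beta\psi\|^2$. The function with transform $\widehat\varphi(\omega)/(\epsilon-i\omega)^\beta$ belongs to $\mathcal S$, and its image under $\partial^\beta_*$ tends to $\varphi$ as $\epsilon\downarrow0$. So the supremum is one.

The formula shows that $\G$ is convex, nonincreasing and continuous on $[0,\infty)$. It is positive, as one sees by scaling down any $\psi$ with $\langle\partial_*^\beta\psi,\varphi\rangle>0$. By (\ref{gain}) it tends to zero at infinity. These properties imply strict monotonicity.
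\end{proof}

For a function $\Lambda\geqslant0$ put $\|\Lambda\|_*=\sum_{i\in\mathbb Z}\|\Lambda\mathbf 1_{[i,i+1]}\|\geqslant\int\Lambda$. Call a process $G_t$, which may depend on $n$, \emph{regular} if for each $p$ there is a $\Lambda$ such that
\[
\|D_sG_t\|_p\leqslant\Lambda(t-s),\qquad \sup\nolimits_t\|G_t\|_p+\|\Lambda\|_*=O(1).
\]
Call it \emph{small} if the same holds with $o(1)$. By (\ref{mall}) and the inequalities of Minkowski and Young,
\begin{equation}\label{poin}
\Var\Big(\int\psi(t)G_t\,\dd t\Big)\leqslant\Big(\int\Lambda\Big)^2\|\psi\|^2 .
\end{equation}
In particular, averages over $(0,d]$ of a centered regular process, with bounded weights, tend to zero in $L^2$, and hence in every $L^p$. By H\"older's inequality, a product of regular processes is regular, and it is small if one factor is small. A1 gives $\||K|\|_*<\infty$. So $X_t$, $\sigma_t^{\pm1}$ and $W_{t+\ell}-W_t$ are regular, and $X_t-X_{t-\Delta}$ is small.

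\begin{lemma}\label{lvol}
For $t\in J$ write
\[
\log\hs_t=\log\sigma_t+\nu_t+\varepsilon_t,\qquad \nu_t=\tfrac12\log\frac{|w_J^\circ|^2}{(k-1)h}.
\]
Let $\widetilde W$ be the step process with increments $r_j/\hs_{t_j-\Delta}$.

(i) $\Var(\int\psi\varepsilon\,\dd t)\leqslant C\Delta^{1+2\gamma}\|\psi\|^2$.

(ii) The processes $\log\hs_t-\log\sigma_t$, $\hs_t^{-1}-\sigma_t^{-1}$ and $\sigma_t/\hs_{t-\Delta}-1$ are small. So is $(\widetilde W-W)_{t+\ell}-(\widetilde W-W)_t$ for each fixed $\ell$.
\end{lemma}

\begin{proof}
Given the first $q-1$ coordinates of $B$, the vector $r_J$ is Gaussian with covariance at least $\iota_q^2h\min_J\sigma^2$ times the identity. By Anderson's inequality, $|r_J^\circ|^2$ is then stochastically larger than this number times a $\chi^2_{k-1}$ variable. Since $k\to\infty$, we obtain $\|\,|r_J^\circ|^{-1}\|_p\leqslant C\Delta^{-1/2}$ for each $p$, and likewise for $w_J^\circ$. Together with the Burkholder--Davis--Gundy (BDG) inequality, this shows that $\hs_t^{\pm1}$ are bounded in every $L^p$. It also justifies differentiating the logarithms below.

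Put $v=r_J^\circ/\sigma_t$. By BDG, $\|\,|v-w_J^\circ|\,\|_p\leqslant C\Delta^{1/2+\gamma}$. As $\varepsilon_t=\log(|v|/|w_J^\circ|)$, it follows that $\|\varepsilon_t\|_p\leqslant C\Delta^\gamma$. By (\ref{Dr}),
\begin{align*}
D_s\varepsilon_t={}&\iota\sum_{j:\,I_j\subset J}\mathbf 1_{I_j}(s)\left\{\frac{\sigma_s}{\sigma_t}\frac{v_j}{|v|^2}-\frac{w_j^\circ}{|w_J^\circ|^2}\right\}\\
&+\sum_{j:\,I_j\subset J}\frac{r_j^\circ}{|r_J^\circ|^2}\int_{I_j}\sigma_{t'}\{K(t'-s)-K(t-s)\}\,\dd W_{t'} .
\end{align*}
The identity $\big|v/|v|^2-w/|w|^2\big|=|v-w|/(|v||w|)$ bounds the $L^p$ norm of the first line by $C\Delta^{\gamma-1/2}\mathbf 1_J(s)$. Cauchy--Schwarz and BDG bound that of the second by $C\{\Delta^{-1}\int_J|K(t'-s)-K(t-s)|^2\dd t'\}^{1/2}$. So $\|D_s\varepsilon_t\|_p\leqslant\Lambda(t-s)$ with
\[
\Lambda(z)=C\big(\Delta^{\gamma-1/2}+|K(z)|\big)\mathbf 1\{|z|\leqslant2\Delta\}+C\,\mathbf 1\{z>2\Delta\}\int_{z-\Delta}^{z+\Delta}|\dot K| .
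\]
By A1, $\int\Lambda\leqslant C\Delta^{1/2+\gamma}$, and (\ref{poin}) gives (i).

The $L^2$ norm of $\Lambda$ on $[-1,2]$ is $O(\Delta^\gamma)$. On $[i,i+1]$, $i\geqslant2$, it is at most $C\Delta^{1/2}\int_{i-1}^{i+2}|\dot K|$. Hence $\varepsilon$ is small. So is $\nu$, because $\|\nu_t\|_p\to0$ and $\|D_s\nu_t\|_p\leqslant C(k\Delta)^{-1/2}\mathbf 1\{|t-s|\leqslant\Delta\}$. If $G$ is small and $e^{G}$ is bounded in every $L^p$, then $e^G-1$ is small. This proves the first three claims of (ii).

For the last claim we may take $\ell>0$. Let $G_t=\sigma_t/\hs_{t-\Delta}-1$, which is adapted and small. The process in question is $\int G\,\dd W$ over $(t,t+\ell]$ with endpoints rounded to the grid, plus two increments of $W$ over intervals shorter than $h$. These increments are small. By BDG, the integral tends to zero in $L^p$, and the $L^p$ norm of its derivative at $s$ is at most
\[
o(1)\,\mathbf 1\{|t-s|\leqslant\ell+1\}+C\Big(\int_{t-s-1}^{t-s+\ell}\Lambda_G^2\Big)^{1/2},
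\]
where $\Lambda_G$ is the bound for $G$. As a function of $t-s$, this has $\|\cdot\|_*$ norm $o(1)$.
\end{proof}

The next lemma describes how to shift $W$ without moving volatility. Let $T:L^2(\R)\to L^2(\R;\R^q)$ be the operator with Fourier multiplier
\[
T(\omega)=\frac1{1-c(\omega)}\left\{\iota-\overline{\widehat K(\omega)}\;\frac{\iota^\top\widehat K(\omega)}{|\widehat K(\omega)|^2}\right\}.
\]
Direct calculation gives
\begin{equation}\label{Tprop}
\iota^\top T=1,\qquad \widehat K^\top T=0,\qquad |T|^2=\frac1{1-c},\qquad \lim_{\omega\to0}T(\omega)=\frac{\iota-\rho\iota_0}{\bar\rho^2}.
\end{equation}
In particular $T$ is bounded, and the limit at zero is orthogonal to $\iota_0$.

\begin{lemma}\label{lT}
(i) If the random function $v$ is measurable with respect to $X$ and $E\|v\|^2<\infty$, then $\langle Dr_j,Tv\rangle=\int_{I_j}\sigma v\,\dd t$ and $E(\dv Tv)^2=E\|Tv\|^2$.

(ii) $E\|T(\varphi^da)\|^2\to\J$.

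(iii) Let $G$ be a Malliavin differentiable function of the vectors $w_J^\circ$. If $u$ is in the domain of $\dv$ and $\iota^\top u$ equals $\varphi^da$ or $\varphi^d/\sigma$, then $|E[G\dv u]|\leqslant C\Delta^\gamma(E\|DG\|^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the closed span of the functions $K(t-\cdot)$, $t\in\R$. By (\ref{Tprop}), $Tv$ takes values in $\mathcal K^\perp$ and $\iota^\top Tv=v$. The second term of (\ref{Dr}) takes values in $\mathcal K$, which gives the first claim of (i). Wiener integrals of elements of $\mathcal K^\perp$ are independent of $X$. Given $X$, therefore, $\dv Tv$ is the Wiener integral of a fixed function, which gives the second claim.

The expectation in (ii) is the integral of the bounded function $1/(1-c)$ against the convolution of $f$ with a Fej\'er kernel. That convolution tends to $f$ in $L^1$.

In (iii), $DG$ is $\iota$ times a scalar function with integral zero on each block, and $\varphi^d$ is constant on blocks. In $E\langle DG,u\rangle$ we may thus replace $\iota^\top u_s$ by $\varphi^d(s)(a_s-a_{t_J})$ for $s\in J$. Now apply Cauchy--Schwarz.
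\end{proof}

\begin{lemma}\label{lscore}
There is a function $S_n$ of the sample such that $E\,\partial_UG(U,R)=E[G(U,R)S_n]$ for all $G\in C_c^1$, and $\limsup ES_n^2\leqslant\I$.
\end{lemma}

\begin{proof}
A unit shift of $U$ with $R$ fixed shifts each $r_j$ by $\int_{I_j}\varphi^d$. Suppose that a random field $u$ satisfies
\begin{equation}\label{move}
\langle Dr_j,u\rangle=\int_{I_j}\varphi^d\,\dd t\quad\text{for all returns in the sample.}
\end{equation}
By (\ref{mall}), $S_n=E[\dv u\mid U,R]$ satisfies the required identity. The identity determines $S_n$, so $ES_n^2\leqslant E(\dv u)^2$ for every such $u$. We construct $u=u^{(1)}+u^{(2)}+u^{(3)}$.

\emph{Step 1: the main shift.} Fix $b_0\in C_c^\infty(\R)$, with $b_0=0$ if $\delta=0$. Put
\[
b=\rho\mu\,b_0^d\,\mathbf 1_{(-\infty,d]},\qquad u^{(1)}=\iota_0b+T(\varphi^d/\sigma-\rho b),\qquad
\eta=\big((\iota_0^\top K)*b\big)\mathbf 1_{(-\infty,d]} .
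\]
Then $\iota^\top u^{(1)}=\varphi^d/\sigma$. By (\ref{Dr}) and Lemma \ref{lT}(i),
\[
\langle Dr_j,u^{(1)}\rangle=\int_{I_j}\varphi^d\,\dd t+\int_{I_j}\sigma\eta\,\dd W .
\]
The field $u^{(1)}$ is the sum of a deterministic function and $T(\varphi^da)$, which has mean zero. By (\ref{mall}) their divergences are uncorrelated. Lemma \ref{lT}, (\ref{Tprop}) and dominated convergence in the frequency domain give
\begin{align}
E(\dv u^{(1)})^2&\to\J+\mu^2\int_{-\infty}^1\big\{\rho^2b_0^2+\bar\rho^{-2}(\varphi-\rho^2b_0)^2\big\}\nonumber\\
&=\J+\mu^2+\frac{\rho^2\mu^2}{\bar\rho^2}\int_{-\infty}^1(\varphi-b_0)^2 .\label{cost1}
\end{align}
If $\delta=0$, then $\eta=0$, (\ref{move}) holds for $u^{(1)}$, and the proof is complete. Let $\delta>0$. By A2, Plancherel's theorem and causality,
\begin{equation}\label{cost2}
\frac{2\|\eta\|^2}h\to\frac{\rho^2\mu^2}{\bar\rho^2\,\delta}\int_{-\infty}^1(\partial^\beta b_0)^2<\infty .
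\end{equation}
Since $d/n\to0$, the support of $\eta$ lies inside the sample.

\emph{Step 2: hiding the change in volatility.} The field $u^{(1)}$ raises log volatility by $\eta$. We offset this by shrinking the increments of $W$ around their block means. Let $\eta_J$ be the average of $\eta$ over $J$. For $s\in I_j\subset J$ put
\[
u^{(2)}_s=\iota\,\varsigma_j,\qquad \varsigma_j=-\eta_Jw_j^\circ/h .
\]
Then $\dv u^{(2)}=-\sum_J\eta_J\{|w_J^\circ|^2/h-(k-1)\}$, so that
\begin{equation}\label{cost3}
E(\dv u^{(2)})^2=2(k-1)\sum\nolimits_J\eta_J^2\leqslant2\|\eta\|^2/h .
\end{equation}
This variable lies in the second chaos, so $E\|D\dv u^{(2)}\|^2$ is also bounded. Lemma \ref{lT}(iii) gives $E[\dv u^{(1)}\dv u^{(2)}]\to0$.

\emph{Step 3: the remaining displacement.} Put $K_l(t)=\int_{I_l}\iota^\top K(t-s)\,\dd s$. The error of $u^{(1)}+u^{(2)}$ in (\ref{move}) is
\[
e_j=\int_{I_j}\sigma\eta\,\dd W+\varsigma_j\int_{I_j}\sigma\,\dd t+\sum_l\varsigma_l\int_{I_j}\sigma K_l\,\dd W .
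\]
Let $I_j\subset J$. Write $\bar\sigma_j=h^{-1}\int_{I_j}\sigma$, let $\bar w_J$ be the mean of $w_J$, and let $\tilde\eta_t$ be the sum of $\varsigma_lK_l(t)$ over the blocks before the one containing $t$. Later blocks contribute nothing, and $\tilde\eta$ is adapted. Hence
\begin{align*}
e_j={}&\int_{I_j}\sigma(\eta-\eta_J)\,\dd W+\eta_J(r_j-\bar\sigma_jw_j)+\eta_J\bar\sigma_j\bar w_J\\
&+\sum_{l:\,I_l\subset J}\varsigma_l\int_{I_j}\sigma K_l\,\dd W+\int_{I_j}\sigma\tilde\eta\,\dd W .
\end{align*}
In the fourth term, $|K_l|\leqslant Ch^{1/2+\gamma}$ and $\|\varsigma_l\|_p\leqslant C|\eta_J|h^{-1/2}$. In the fifth, $\tilde\eta_t$ is centered Gaussian. BDG and H\"older's inequality therefore give, term by term,
\[
\|e_j\|_4^2\leqslant C\Big\{\int_{I_j}(\eta-\eta_J)^2\dd t+h\eta_J^2\big(h^{2\gamma}+k^{-1}+k^2h^{2\gamma}\big)+\int_{I_j}E\tilde\eta_t^2\,\dd t\Big\}.
\]
On $(-\infty,d)$ the derivative of $\eta$ is $(\iota_0^\top K)*\dot b$, whose $L^2$ norm is $O(1/d)$. So the first terms sum to $O(\Delta^2/d^2)$. Since the $\varsigma_l$ sum to zero in each block $J'$, we may subtract $h\,\iota^\top K(t-t_{J'})$ from each $K_l(t)$ in that block. This gives
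\[
E\tilde\eta_t^2\leqslant\sum_{J'}\eta_{J'}^2\int_{J'}|K(t-s)-K(t-t_{J'})|^2\dd s,\qquad\text{so}\quad
\int E\tilde\eta_t^2\,\dd t\leqslant C\Delta^{2\gamma}\|\eta\|^2 .
\]
By (\ref{cost2}) and the choice of $k$,
\begin{equation}\label{rem}
\frac1h\sum_j\|e_j\|_4^2\leqslant C\frac{k^2h}{d^2}+C\frac{\|\eta\|^2}h\big(k^{-1}+k^2h^{2\gamma}\big)\to0 .
\end{equation}

\emph{Step 4: exact correction.} Let $u^{(3)}_s$ have last coordinate $-e_j\sigma_s/(\iota_q\int_{I_j}\sigma^2)$ for $s\in I_j$, and other coordinates zero. The last coordinate of $K$ vanishes, so $\langle Dr_j,u^{(3)}\rangle=-e_j$ and (\ref{move}) holds exactly. Given the first $q-1$ coordinates of $B$, the field $u^{(3)}$ lies in the chaoses of order at most two of the last coordinate. The third relation in (\ref{mall}), applied conditionally, and (\ref{rem}) give
\[
E(\dv u^{(3)})^2\leqslant3E\|u^{(3)}\|^2=\frac3{\iota_q^2}\sum_jE\frac{e_j^2}{\int_{I_j}\sigma^2}\leqslant\frac Ch\sum_j\|e_j\|_4^2\to0 .
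\]
With (\ref{cost3}), this shows that $\limsup ES_n^2$ is at most the sum of the limits in (\ref{cost1}) and (\ref{cost2}). The infimum of that sum over $b_0$ is $\I$, including when $\delta=\infty$.
\end{proof}

\begin{lemma}\label{lreg}
For every $\epsilon>0$ there are deterministic vectors $\theta_n$, with $|\theta_n|=O(d)$, such that $\limsup E(U-\theta_n^\top F)^2\leqslant1/\I+\epsilon$.
\end{lemma}

\begin{proof}
Say that a sequence of centered variables $Y_n$ \emph{has slope} $\lambda$ if, for each $\epsilon>0$, there are $\theta_n=O(d)$ with $\limsup\|Y_n-\lambda U-\theta_n^\top F\|_2\leqslant\epsilon$. The pairs $(Y_n,\lambda)$ with this property form a vector space. Since $EU^2=E\sigma_t^2$, the space is closed under the seminorm $\limsup\|Y_n\|_2+|\lambda|$. Each fixed hat and lag eventually appears in $F$. All means below are $O(d^{1/2+\beta})$ and are absorbed by the constant in $F$. We find the slopes of three kinds of variable.

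\emph{Step 1: integrals against $W$.} For a hat $\psi$,
\[
\int\psi^d\,\dd x=\int\psi^d\,\dd\widetilde W-U\,\frac hd\sum_{0<t_j\leqslant d}\frac{\psi(t_j/d)}{\hs_{t_j-\Delta}} .
\]
By Lemma \ref{lvol}(ii) and It\^o's isometry, the first term is $\int\psi^d\dd W+o(1)$ in $L^2$. By (\ref{poin}), the coefficient of $U$ tends to $\mu\langle\psi,\varphi\rangle$ in $L^4$. By closure, $\int\chi^d\dd W$ has slope $\mu\langle\chi,\varphi\rangle$ for every $\chi\in L^2(-\infty,1]$.

\emph{Step 2: slow movements of volatility.} Let $\delta<\infty$, let $\psi$ be in the span of the hats, and put
\[
\chi=\partial_*^\beta\psi,\qquad B^0=\iota_0^\top B,\qquad \Xi_n=\frac{d^\beta}{|g|}\int\psi^d(t)(\nu_t-E\nu_t)\,\dd t .
\]
By A2 and Plancherel's theorem, $d^\beta|g|^{-1}\int\psi^dX\,\dd t-\int\chi^d\dd B^0\to0$ in $L^2$. By Lemma \ref{lvol}(i), the variance of $d^\beta\int\psi^d\varepsilon\,\dd t$ is $O(hd^{2\beta}k\Delta^{2\gamma})=o(1)$. Using the regressors $\int\psi_i^d\log\hs$, we conclude that $\int\chi^d\dd B^0+\Xi_n$ has slope zero.

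The values of $\nu$ on different blocks are independent. They satisfy $\Var\nu_t\sim1/(2k)$ and $E\|D\nu_t\|^2=1/(k-3)$. Hence
\begin{equation}\label{Xi}
E\Xi_n^2\to\bar\rho^2\delta\|\psi\|^2,\qquad E\|D\Xi_n\|^2=O(1).
\end{equation}

\emph{Step 3: $\dv T(\varphi^da)$ has slope $\J$.} For $L\in L^2(\R;\R^q)$ define
\[
Y_n(L)=\dv\big(L*(\varphi^da)\big),\qquad \lambda(L)=\int f(\omega)\,\overline{T(\omega)}^{\,\top}\widehat L(\omega)\,\dd\omega .
\]
We claim that $Y_n(L)$ has slope $\lambda(L)$ for every $L$ in the closed span $\mathcal L$ of the functions $K(\ell-\cdot)$ and $\iota\mathbf 1_{(0,\ell]}$, $\ell\in\mathbb Q$. For $\ell<0$, $\mathbf 1_{(0,\ell]}$ means $-\mathbf 1_{(\ell,0]}$.

Both maps are linear and continuous in $L$, uniformly in $n$. Indeed $f\in L^2$ and $T$ is bounded, while (\ref{mall}) and $D_sa_t=-\sigma_t^{-1}K(t-s)$ give
\[
EY_n(L)^2\leqslant\|L\|^2\iint\varphi^d(t)\varphi^d(t')\big\{|\Gamma_a|+E\sigma_0^{-2}\,|\Gamma_X|\big\}(t-t')\,\dd t\,\dd t'\leqslant C\|L\|^2 .
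\]
It thus suffices to treat the generators. The product rule for the divergence gives
\[
Y_n(L)=\int\varphi^d(t)\big\{a_t\xi_t+\langle K(-\cdot),L\rangle\,\sigma_t^{-1}\big\}\dd t,\qquad \xi_t=\int L(s-t)^\top\dd B_s .
\]
For the two kinds of generator, $\xi_t$ is $X_{t+\ell}$ or $W_{t+\ell}-W_t$. Restricting the integral to $t+\ell\in(0,d]$ changes it by $O(d^{-1/2})$ in $L^2$. By Lemma \ref{lvol}(ii) and (\ref{poin}), replacing $\sigma$ and $W$ by $\hs$ and $\widetilde W$ changes it by a constant plus $o(1)$ in $L^2$.

For $L=K(\ell-\cdot)$, the result is a linear combination of entries of $F$. The slope is zero, and $\lambda(L)=0$ by (\ref{Tprop}). For $L=\iota\mathbf 1_{(0,\ell]}$, we must also replace $\widetilde W$ by $x$. This leaves the extra term
\[
U\cdot\frac1d\int(\hs_t^{-1}-\mu)\sum_j\frac{h\,\mathbf 1_{(0,\ell]}(t_j-t)}{\hs_{t_j-\Delta}}\,\dd t .
\]
By Lemma \ref{lvol}(ii) and (\ref{poin}), the coefficient of $U$ tends in $L^4$ to $\int_0^\ell\Gamma_a$. This equals $\lambda(L)$ because $\iota^\top T=1$. The claim follows.

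Now take $L=T(\epsilon^{-1}\mathbf 1_{(0,\epsilon]})$. It belongs to $\mathcal L$: the transform of a function orthogonal to $\mathcal L$ is orthogonal to $\iota$ and to $\overline{\widehat K(\omega)}$ for almost every $\omega$, and hence to $T(\omega)$. As $\epsilon\downarrow0$, $\lambda(L)\to\int f|T|^2=\J$. By Lemma \ref{lT}(i),
\[
E\{Y_n(L)-\dv T(\varphi^da)\}^2\leqslant C(\epsilon^{2\gamma}+\epsilon/d).
\]
Closure completes the step.

\emph{Step 4: combination.} Take $\psi$ as in Step 2, or $\psi=0$ if $\delta=\infty$, and set
\[
Y_n=\dv T(\varphi^da)+\mu\int\varphi^d\,\dd W-\frac{\rho\mu}{\bar\rho^2}\int\chi^d\,\dd(B^0-\rho W)-\frac{\rho\mu}{\bar\rho^2}\,\Xi_n .
\]
By Steps 1--3 its slope is $\J+\mu^2+\rho^2\mu^2\bar\rho^{-2}\langle\chi,\varphi\rangle$.

The four terms are asymptotically uncorrelated. The first is uncorrelated with Wiener integrals of deterministic functions because $Ea_t=0$. Its covariance with $\Xi_n$ tends to zero by Lemma \ref{lT}(iii) and (\ref{Xi}). The process $B^0-\rho W$ is independent of $W$ and has variance $\bar\rho^2$ per unit of time. Finally, $\Xi_n$ is even in $B$, while the two middle terms are odd. Therefore
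\[
EY_n^2\to\J+\mu^2+\rho^2\mu^2\bar\rho^{-2}\big(\|\chi\|^2+\delta\|\psi\|^2\big),
\]
where the last term is zero if $\psi=0$.

If $\delta<\infty$, choose $\psi$ nearly optimal in Lemma \ref{ldual} and replace it by its best scalar multiple. Then $\langle\chi,\varphi\rangle=\|\chi\|^2+\delta\|\psi\|^2$, and this number is as close to $\G(\delta)$ as we wish. For every $\delta$, then, the slope and limiting variance of $Y_n$ have a common value $\lambda$ arbitrarily close to $\I$. The variable $Y_n/\lambda$ has slope one and limiting variance $1/\lambda$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lstein}
Let $V=U-m_n(R)$ be square integrable, with $m_n$ measurable. Then
\[
\|S_n-\I V\|_2^2=ES_n^2-2\I+\I^2EV^2 .
\]
The total variation distance between the laws of $(\sqrt\I\,V,R)$ and $(\N,R)$ is at most $C\|S_n-\I V\|_2$, where $C$ depends only on $\I$.
\end{lemma}

\begin{proof}
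The returns are conditionally Gaussian and nondegenerate, so the sample has a density $p_n$. By Lemma \ref{lscore}, its weak derivative in $U$ is the integrable function $-S_np_n$. For almost every $R$, the density is thus absolutely continuous in $U$. The identity of Lemma \ref{lscore} therefore extends to bounded measurable $G$ that are uniformly Lipschitz in $U$. Applying it to truncations of $V$ gives $E[VS_n]=1$, and the first claim follows.

We use Stein's lemma in the following form (Nourdin and Peccati, 2012, Section 3.3). For measurable $H$ with values in $[0,1]$, the equation $\partial_zG-zG=H(z)-EH(\N)$ has a solution, given by an explicit integral, with $|G|\leqslant\sqrt{\pi/2}$ and $|\partial_zG|\leqslant2$. Apply this to $H(\cdot,R)$ for each $R$, and evaluate at $z=\sqrt\I\,V$. Then
\[
EH(\sqrt\I\,V,R)-EH(\N,R)=E[\partial_zG-zG]=\I^{-1/2}E[G\,(S_n-\I V)],
\]
which proves the second claim.
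\end{proof}

\section*{Appendix B: Proof of Theorems}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $V=U-E_0[U\mid R]$. Since $F$ is a function of $R$, Lemma \ref{lreg} gives $\limsup E_0V^2\leqslant1/\I$. Lemmas \ref{lscore} and \ref{lstein} then give
\begin{equation}\label{SZ}
\|S_n-\sqrt\I\,Z_n\|_2\to0\quad\text{under }P_0,
\end{equation}
and prove the theorem for $\kappa_n=0$.

Let $Q_n$ be the model in which the drift $\kappa_ny_t$ on $(0,d]$ is replaced by $\kappa_ny_0$. A sample from $Q_n$ is obtained from a null sample by adding $\kappa_ny_0\sqrt d$ to $U$ and leaving $R$ unchanged. As $y_0$ is a function of $R$, the null result implies the assertion for $Q_n$.

It remains to compare $Q_n$ with $P_{\kappa_n}$. Condition on the first $q-1$ coordinates of $B$, and on the last coordinate up to time zero. Both models are then linear equations on $[0,d]$ with the same deterministic forcing and the same continuous, nonvanishing diffusion coefficient $\iota_q\sigma_t$. By Girsanov's theorem, the Kullback--Leibler divergence of $Q_n$ from $P_{\kappa_n}$ is at most
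\[
\frac{\kappa_n^2}{2\iota_q^2}\int_0^dE_{Q_n}\frac{(y_t-y_0)^2}{\sigma_t^2}\,\dd t
\leqslant C\kappa_n^2d\,(d+\kappa_n^2nd^2)=O(d/n)\to0 .
\]
Here we used $\|y_0\|_4\leqslant C\sqrt n$ and BDG. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Regard $\tau_n$ as a function of $(Z_n,R)$. Put $\zeta_n=\kappa_ny_0\sqrt{d\,\I}$, which is tight, and $\alpha_n=E_0[\tau_n(\N,R)\mid y_0]$. By Theorem \ref{t1}, $E_0(\alpha_n-\alpha)^+\to0$ and $E_{\kappa_n}\tau_n=E_0\tau_n(\N+\zeta_n,R)+o(1)$. Given $y_0$, the Neyman--Pearson lemma yields
\[
E_0[\tau_n(\N+\zeta_n,R)\mid y_0]\leqslant\Phi\big(\Phi^{-1}(\alpha_n)+|\zeta_n|\big).
\]
The right side increases in $\alpha_n$, and is uniformly continuous in $(\alpha_n,\zeta_n)$ for bounded $\zeta_n$. Taking expectations gives (\ref{env}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We treat $\tau^+$; the argument for $\tau^-$ is the same. Let $(V_j,\cv_j,A_j)$ refer to step $j$ of the run over all $N$ windows. Let $(V^{(j)},\cv^{(j)},A^{(j)})$ refer to the final step of the run over the last $j$ windows. If returns are stationary, these two triples have the same law.

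(i) The critical value falls whenever it is at least one, and it never rises by more than $N^{-1/2}$ in one step. Hence $\cv_j\leqslant\cv_1$ for all $j$. It follows that $\sum_{j\leqslant N}(A_j-\alpha)=N^{1/2}(\cv_{N+1}-\cv_1)\leqslant0$ for every data sequence. Therefore $E\tau^+=N^{-1}\sum_jEA_j\leqslant\alpha$.

(ii) We first work under $P_0$. The regret bound for the Vovk--Azoury--Warmuth forecaster (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8, applied to the regressors $d\cdot F_j$) states that, for every data sequence and every $\theta$,
\[
\sum_{j\leqslant N}V_j^2\leqslant\sum_{j\leqslant N}(U_j-\theta^\top F_j)^2+\frac{|\theta|^2}{d^2}
+\max_{j\leqslant N}U_j^2\cdot\log\det\Big(\mathrm{Id}+d^2\sum_{j\leqslant N}F_jF_j^\top\Big).
\]
By BDG, $EU^4\leqslant C$, so $\|\max_jU_j^2\|_2\leqslant C\sqrt N$. The moment bounds for $\hs^{\pm1}$ give $E|F|^2\leqslant n^C$. The log determinant is at most $(7M+1)\log(1+d^2\sum_j|F_j|^2)$, so its $L^2$ norm is $O(\log^2n)$. By A3, $N$ grows at least as a power of $n$. Dividing by $N$ and using the vectors of Lemma \ref{lreg}, we obtain $\limsup N^{-1}\sum_jEV_j^2\leqslant1/\I$.

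Each $V^{(j)}$ is $U$ minus a function of $R$. With $\epsilon_j=\|S_n-\I V^{(j)}\|_2$, Lemmas \ref{lscore} and \ref{lstein} give
\begin{equation}\label{avg}
N^{-1}\sum\nolimits_j\epsilon_j^2\to0 .
\end{equation}

Next consider the critical values, which lie in $[-1,2]$. Let $\Psi$ be the distribution function of $\Phi(\N/\sqrt\I)$, and put $\cv^*=\Phi(z_\alpha/\sqrt\I)$, so that $\Psi(\cv^*)=1-\alpha$. Expanding $(\cv_{j+1}-\cv^*)^2$ and summing over $j$ gives
\[
N^{-1}\sum\nolimits_j(\cv_j-\cv^*)(\alpha-A_j)\leqslant CN^{-1/2}.
\]
Since $\cv^{(j)}$ is a function of $R$, Lemma \ref{lstein} gives
\[
E(\cv^{(j)}-\cv^*)(\alpha-A^{(j)})=E(\cv^{(j)}-\cv^*)\{\Psi(\cv^{(j)})-\Psi(\cv^*)\}+O(\epsilon_j).
\]
The product on the right is nonnegative, and it is bounded away from zero when $\cv^{(j)}$ is bounded away from $\cv^*$. So, for $j$ drawn uniformly from $\{1,\ldots,N\}$, $\cv^{(j)}\to\cv^*$ in probability. By (\ref{SZ}) and (\ref{avg}), also $V^{(j)}-Z_n/\sqrt\I\to0$ in probability. As $Z_n$ is asymptotically standard normal, $E_0|\tau^+-\mathbf 1\{Z_n>z_\alpha\}|\to0$. With the corresponding result for $\tau^-$, this proves the first assertion of (ii).

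By Theorem \ref{t1} and the tightness of $\zeta_n$, the law of the sample under $P_{\kappa_n}$ is contiguous to its law under $P_0$. The same approximation of $\hat\tau$ therefore holds under $P_{\kappa_n}$. In the Gaussian model of Theorem \ref{t1}, the test $\mathbf 1\{\operatorname{sgn}(y_0)Z_n>z_\alpha\}$ has conditional level $\alpha$ and power $E\Phi(|\zeta_n|-z_\alpha)$. This completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. \emph{Annals of Probability} 20, 901--941.
\item Andrews, D. W. K. (2003). End-of-sample instability tests. \emph{Econometrica} 71, 1661--1694.
\item Angelopoulos, A. N., E. J. Cand\`es, and R. J. Tibshirani (2023). Conformal PID control for time series prediction. \emph{Advances in Neural Information Processing Systems} 36.
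\item Astill, S., D. I. Harvey, S. J. Leybourne, and A. M. R. Taylor (2017). Tests for an end-of-sample bubble in financial time series. \emph{Econometric Reviews} 36, 651--666.
\item Astill, S., A. M. R. Taylor, N. Kellard, and I. Korkos (2023). Using covariates to improve the efficacy of univariate bubble detection methods. \emph{Journal of Empirical Finance} 70, 342--366.
\item Azoury, K. S. and M. K. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43, 211--246.
\item Boswijk, H. P., J. Yu, and Y. Zu (2024). Testing for explosiveness in financial asset prices using high-frequency volatility. arXiv:2405.02087.
\item Boswijk, H. P. and Y. Zu (2018). Adaptive wild bootstrap tests for a unit root with non-stationary volatility. \emph{Econometrics Journal} 21, 87--113.
\item Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
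\item Elliott, G. and M. Jansson (2003). Testing for unit roots with stationary covariates. \emph{Journal of Econometrics} 115, 75--89.
\item Gibbs, I. and E. J. Cand\`es (2021). Adaptive conformal inference under distribution shift. \emph{Advances in Neural Information Processing Systems} 34.
\item Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: A Malliavin calculus approach. \emph{Bernoulli} 7, 899--912.
\item Hansen, B. E. (1995). Rethinking the univariate approach to unit root testing: Using covariates to increase power. \emph{Econometric Theory} 11, 1148--1171.
\item Harvey, D. I., S. J. Leybourne, and Y. Zu (2019). Testing explosive bubbles with time-varying volatility. \emph{Econometric Reviews} 38, 1131--1151.
\item Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. \emph{Econometrica} 76, 1103--1142.
\item Merton, R. C. (1980). On estimating the expected return on the market: An exploratory investigation. \emph{Journal of Financial Economics} 8, 323--361.
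\item Nourdin, I. and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics} (2nd ed.). Springer.
\item Phillips, P. C. B., S. Shi, and J. Yu (2015). Testing for multiple bubbles: Historical episodes of exuberance and collapse in the S\&P 500. \emph{International Economic Review} 56, 1043--1078.
\item Phillips, P. C. B., Y. Wu, and J. Yu (2011). Explosive behavior in the 1990s NASDAQ: When did exuberance escalate asset values? \emph{International Economic Review} 52, 201--226.
\item Sarkar, A. and M. T. Wells (2026). Is there an AI bubble? Robust date-stamping for periods of exuberance. arXiv:2604.12062.
\item Seo, B. (1999). Distribution theory for unit root tests with conditional heteroskedasticity. \emph{Journal of Econometrics} 91, 113--144.
\item Shiller, R. J. and P. Perron (1985). Testing the random walk hypothesis: Power versus frequency of observation. \emph{Economics Letters} 18, 381--386.
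\item Vovk, V. (2001). Competitive on-line statistics. \emph{International Statistical Review} 69, 213--248.
\item Wang, X., W. Xiao, and J. Yu (2023). Modeling and forecasting realized volatility with the fractional Ornstein--Uhlenbeck process. \emph{Journal of Econometrics} 232, 389--415.
\end{list}

\end{document}
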